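# Non-Negative Private Frequency Tables That Merge Exactly: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a private frequency table expect its cells to be non-negative, and they routinely add cells together. We call a cell-by-cell mechanism *mergeable* if the law of a sum of released cells depends on their true counts only through the total. This is exactly the condition under which merging creates no nuisance parameters. The Laplace mechanism is mergeable but produces negative counts, and truncating it at zero destroys mergeability. We determine the cost of having both properties. For counts up to $n$ and $1/n\le\epsilon\le1$, the smallest mean absolute error of a non-negative, mergeable, $\epsilon$-differentially private (DP) mechanism is of order $n^{1/3}\epsilon^{-2/3}$. This order is attained by an explicit integer-valued mechanism built from squares of Hermite functions. By comparison, subsampling records, rescaling and adding dummy counts gives a standard deviation of order at least $(n/\epsilon)^{1/2}$. We also find the optimal order under $(\epsilon,\delta)$-DP for $\epsilon\le1$ and $\delta\le1/2$. The new mechanism supports finite-sample valid goodness-of-fit tests after any fixed merging. With fixed numbers of cells and tables, it retains the classical Chi-square limit when $n^{1/4}\epsilon\to\infty$.

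**Keywords** *differential privacy; goodness-of-fit; Mehler's formula; optimality; table merging*

## 1 Introduction

A published frequency table is seldom analyzed in the form in which it was released. Users pool regions, combine years and collapse categories. When the table is protected by differential privacy (Dwork et al., 2006), these operations also add up the noise, and inference has to account for it.

Li et al. (2022) study two requirements on such a release. The first is that no cell be negative. For this they recommend the remapped geometric mechanism of Ghosh et al. (2012), which minimizes the expected loss. The second is that tests remain valid after cells or tables are merged, for which they derive asymptotic null distributions. The requirements interact. With additive Laplace noise, a merged cell has the same law however its true total was divided among its components. With their non-negative mechanisms, the law depends on that division, which a hypothesis about the merged table leaves unspecified. We ask whether a non-negative mechanism can avoid this dependence, and at what cost.

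Non-negativity by itself has been studied in several directions. Rinott et al. (2018) discuss the utility lost by truncation. Cormode et al. (2017) optimize count mechanisms under other structural constraints. Abowd et al. (2021) show that non-negative microdata force a trade-off between the accuracy of cells and that of their sums. These works do not require the law of a sum to be free of the division.

Three known constructions do have both properties. One can add non-negative noise, but this requires $\delta>0$ (Case et al., 2021). Murakami et al. (2025) obtain pure DP by subsampling records and adding geometric dummy counts, at the price of a variance proportional to the count. Ghazi et al. (2020) obtain pure DP with bounded error for fixed $\epsilon$, but their count is inflated by an offset of order $n\log n$, which the user must subtract. Thus, for fixed $\epsilon$ and pure DP, the best error we know of for a count that can be read at face value is of order $n^{1/2}$.

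We show that, among cell-by-cell mechanisms and for fixed $\epsilon\le1$, the optimal order is $n^{1/3}$. Our mechanism behaves as though each record contributed an independent term with a *signed* distribution, while the released count always has a genuine distribution. Mehler's formula supplies the positivity. The matching lower bound covers all non-negative real outputs and also limits what an offset can achieve. Like Ghazi et al. (2020), we use the fact that privacy bounds a ratio of Laplace transforms. We combine it with a third-order boundary inequality for bounded analytic functions, in the spirit of Burns and Krantz (1994). To our knowledge, both the mechanism and the lower bound are new.

Section 2 reviews DP and introduces mergeability. Section 3 presents the mechanism and its optimality. Section 4 treats goodness-of-fit tests, Section 5 gives a numerical comparison, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

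## 2 Review of DP Fundamentals and Mergeability

A *mechanism* on $\{0,\dots,n\}$ is a family $Q=(Q_0,\dots,Q_n)$ of probability distributions on $\mathbb R$. A table $D=(X_1,\dots,X_K)$ is released as $D^*=(X_1^*,\dots,X_K^*)$ by drawing $X_k^*\sim Q_{X_k}$ independently. We write $Y_x$ for a draw from $Q_x$, and call $Q$ *non-negative* if every $Y_x\ge0$ almost surely.

**Definition 2.1** (Differential Privacy). $Q$ is $(\epsilon,\delta)$-DP if $Q_x(A)\le e^\epsilon Q_{x'}(A)+\delta$ for all Borel sets $A$ whenever $|x-x'|=1$. It is $\epsilon$-DP if this holds with $\delta=0$.

This protects the addition or removal of one individual. Replacing an individual changes two cells and at most doubles the parameters.

**Definition 2.2** (Mergeability). $Q$ is mergeable if $Q_x*Q_{x'}=Q_{x+x'}*Q_0$ whenever $x+x'\le n$, where $*$ denotes convolution.

By induction, a sum of $m$ released cells with true total $x\le n$ then has law $Q_x*Q_0^{*(m-1)}$. The cells may come from one table or from several. The definition has a direct statistical meaning.

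**Proposition 1.** *Let $D\sim\mathrm{Multinomial}(n,P_1,\dots,P_K)$ with $K\ge3$. The law of $X_1^*+X_2^*$ depends on $(P_1,\dots,P_K)$ only through $P_1+P_2$ if and only if $Q$ is mergeable.*

Following Li et al. (2022), we measure utility by the average $L_1$ loss
$$L(Q)=\frac1{n+1}\sum_{x=0}^nE|Y_x-x|.$$
We compare with the following mechanisms.

**Laplace Mechanism (Lap).** Here $Y_x=x+\xi$, with $P(\xi=j)\propto e^{-\epsilon|j|}$ on the integers. It is mergeable and $L\le1/\epsilon$. Its truncation at zero has mean $x+e^{-\epsilon(x+1)}/(1-e^{-2\epsilon})$. A mergeable mechanism has a mean that is affine in $x$, so the truncation is not mergeable for $n\ge2$.

**Optimal Mechanism (Opt).** This minimizes $L$ among $\epsilon$-DP mechanisms with values in $\{0,\dots,n\}$. In particular, $L\le1/\epsilon$.

**Record-wise Mechanisms.** Here $Y_x=\xi+W_1+\dots+W_x$, where all terms are independent and non-negative and the $W_i$ are identically distributed with mean one. These are mergeable. Subsampling with dummy counts is an example, after division by the sampling rate.

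**Proposition 2.** *Let $0<\epsilon\le1$ and $n\ge1$.*

*(a) A mergeable mechanism with values in $\{0,\dots,n\}$ either ignores $x$ or has the form $Q_x=\mathrm{Bin}(x,a_1)*\mathrm{Bin}(n-x,a_0)$. If it is $\epsilon$-DP, then $L(Q)\ge n/11$.*

*(b) An $\epsilon$-DP record-wise mechanism has $\mathrm{Var}(Y_x)\ge x/(e^\epsilon-1)$.*

So Opt is not mergeable once $n\epsilon>11$. An accurate mergeable mechanism with non-negative integer values must be allowed to exceed $n$.

## 3 Optimal Mergeable Mechanism

Let $H_j$ be the Hermite polynomials, defined by $H_0=1$, $H_1(u)=2u$ and $H_{j+1}(u)=2uH_j(u)-2jH_{j-1}(u)$. For $s\ge0$, put
$$\phi_j(s)=\frac{e^{-s}H_j(\sqrt s)^2}{2^j\,j!},\qquad\phi_{-1}(s)=0.$$

> **Algorithm 1: Hermite Mechanism.**
>
> **Input:** Table $(x_1,\dots,x_K)$, privacy level $\epsilon$, tuning parameter $\tau\in(0,1/2]$.
>
> **Step 1.** Set $d=\left\lceil\dfrac{2}{\epsilon(1-\tau)}\right\rceil$, $\;r=\dfrac{1-\tau}{1+\tau}$ and $\gamma=\dfrac{2}{d(1-\tau^2)}$.
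>
> **Step 2.** Independently for each $k$, set $s=\gamma x_k$ and draw $J_k$ from
> $$P(J_k=j)=\sqrt\tau\,e^{\tau s}r^j\{\phi_j(s)+\phi_{j-1}(s)\},\qquad j=0,1,2,\dots$$
>
> **Output:** $D^*=(dJ_1,\dots,dJ_K)$.

**Theorem 1.** *Algorithm 1 defines a non-negative, integer-valued, $\epsilon$-DP mechanism that is mergeable on all counts $0,1,2,\dots$. It satisfies*
$$E(Y_x)=x+b,\qquad\mathrm{Var}(Y_x)=d\tau x+v,$$
*where $b=d(1-\tau^2)/(4\tau)$ and $v=d^2(1-\tau^4)/(8\tau^2)$. If $1/n\le\epsilon\le1$ and $\tau=(n\epsilon)^{-1/3}/2$, then*
$$\max_{0\le x\le n}\{E(Y_x-x)^2\}^{1/2}\le5\,n^{1/3}\epsilon^{-2/3}.$$

*Remark 1.* The released counts are multiples of $d$. Their bias $b$ is a known constant, so it need not be estimated from the data. Step 2 can be carried out by inversion, using the Hermite recurrence.

*Remark 2.* The variance per record, $d\tau$, can be made arbitrarily small, which Proposition 2(b) forbids for record-wise mechanisms. The price is a squared bias and a base variance of order $d^2/\tau^2$. Balancing these against $d\tau n$ gives the cube root.

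The next theorem is the converse. It assumes accuracy at only two counts, and it allows the user to subtract a known offset $\beta$.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $n\ge1$, $0<\epsilon\le1$, $\delta\ge0$, $\sigma\ge1/\epsilon$ and $\beta\ge0$. Suppose that $Q$ is a non-negative, mergeable, $(\epsilon,\delta)$-DP mechanism on $\{0,\dots,n\}$ with*
$$P(|Y_x-x-\beta|\le\sigma)\ge0.95\qquad\text{for }x=0\text{ and }x=n.$$

*(a) Either $\sigma^2(\sigma+\beta)\ge cn/\epsilon^2$ or $\delta e^{2\epsilon(\sigma+\beta)}\ge c\epsilon$.*

*(b) If $\delta=0$ and $Q$ extends to a non-negative mergeable mechanism on all counts $0,1,2,\dots$, then $\sigma^3\ge cn/\epsilon^2$, whatever the value of $\beta$.*

*Remark 3.* For fixed $\epsilon$ and $\delta=0$, part (a) shows that bounded error requires an offset of order at least $n$. The offset of Ghazi et al. (2020) is therefore within a logarithmic factor of the smallest possible. Part (b) shows that offsets cannot improve the rate when counts have no prior bound.

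**Theorem 3.** *Let $n\ge1$, $0<\epsilon\le1$ and $0\le\delta\le1/2$. Over all non-negative, mergeable, $(\epsilon,\delta)$-DP mechanisms on $\{0,\dots,n\}$,*
$$\inf_QL(Q)\asymp\min\Big\{n,\ \frac{n^{1/3}}{\epsilon^{2/3}},\ \frac1\epsilon\log\Big(1+\frac\epsilon\delta\Big)\Big\},$$
*with universal constants. The last term is infinite when $\delta=0$. The same holds with $\max_xE|Y_x-x|$ in place of $L(Q)$.*

## 4 Goodness-of-Fit Test

We treat the merging of tables and of cells together. Suppose that independent multinomial tables, with common cell probabilities and total sample size $n$, are released by Algorithm 1 with the same $\epsilon$ and $\tau$. The user adds the tables and combines their categories according to a fixed partition into $G\ge2$ groups. Let $Z_g$ be the resulting count for group $g$, and let $m_g$ be the number of released cells in that sum.

The null hypothesis $H_0$ states that the group probabilities are $p_1,\dots,p_G>0$. It says nothing about the probabilities within groups. Consider
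$$T^*=\sum_{g=1}^GU_g^2,\qquad U_g=\frac{Z_g-m_gb-np_g}{\sqrt{np_g}}.$$

**Theorem 4.**

*(a) Under $H_0$, the law of $T^*$ is determined by $n$, the $p_g$, the $m_g$, $\epsilon$ and $\tau$. Hence its Monte Carlo p-value is valid for every $n$. The vector $U$ has mean zero and covariance $\Sigma$, where $\Sigma_{gg}=1-p_g+d\tau+m_gv/(np_g)$ and $\Sigma_{gh}=-\sqrt{p_gp_h}$ for $g\ne h$.*

*(b) Fix the $p_g$ and $m_g$. Let $\epsilon_n\le1$ satisfy $n^{1/4}\epsilon_n\to\infty$, and take $\tau=(n\epsilon_n)^{-1/3}/2$. Under $H_0$, and under alternatives at distance $O(n^{-1/2})$, $T^*$ differs by $o_P(1)$ from Pearson's statistic for the true merged table. In particular, $T^*\to\chi^2_{G-1}$ in distribution under $H_0$, and there is no loss of local power.*

*(c) If $n^{1/4}\epsilon_n\not\to\infty$, no sequence of non-negative, mergeable, $\epsilon_n$-DP mechanisms on $\{0,\dots,n\}$ has $Y_x-x=o_P(\sqrt n)$ at both $x=0$ and $x=n$.*

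*Remark 4.* Monte Carlo tests for private tables appear in Gaboardi et al. (2016). Mergeability is what lets us simulate the null law without knowing the within-group probabilities. Parts (b) and (c) show its cost: the condition $n^{1/2}\epsilon_n\to\infty$ of Li et al. (2022), under which the noise is negligible, becomes $n^{1/4}\epsilon_n\to\infty$.

## 5 Numerical Comparison

Table 1 evaluates the formulas in Theorem 1 and Proposition 2(b); no simulation is involved.

Table 1: Errors at the count $x=n$ for $\epsilon=0.5$. In every row, $d=5$.

| $n$ | $\tau$ | Hermite bias $b$ | Hermite root mean squared error | Record-wise lower bound on standard deviation |
|---|---|---|---|---|
| $500$ | 0.15 | 8.1 | 24.1 | 27.8 |
| $10^4$ | 0.06 | 20.8 | 65.6 | 124.2 |
| $10^6$ | 0.012 | 104.2 | 304.2 | 1241.6 |

The gain grows with $n$. Record-wise mechanisms can still be more accurate at counts much smaller than $n$. Lap has standard deviation 2.8 at every count, so requiring both non-negativity and exact mergeability has a substantial cost.

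## 6 Conclusion

For cell-by-cell mechanisms under pure DP with $1/n\le\epsilon\le1$, non-negativity and mergeability each permit an error of order $1/\epsilon$. Together they force an error of order $n^{1/3}\epsilon^{-2/3}$, which the Hermite mechanism attains. A positive $\delta$ caps this cost at order $\epsilon^{-1}\log(1+\epsilon/\delta)$.

We have not determined the sharp constant, the rate for large $\epsilon$, or whether Theorem 2(a) is sharp for intermediate offsets. Our lower bounds concern exact mergeability, and they do not cover mechanisms that couple the noise across the cells being merged.

## Supplementary Material

### S1 Proof of Proposition 1

Mergeability clearly suffices. Conversely, write $\pi=P_1+P_2$ and $\lambda=P_1/\pi$. For a Borel set $A$,
$$P(X_1^*+X_2^*\in A)=\sum_{t=0}^n\binom nt\pi^t(1-\pi)^{n-t}\sum_{x=0}^t\binom tx\lambda^x(1-\lambda)^{t-x}(Q_x*Q_{t-x})(A).$$
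Suppose this is free of $\lambda$. The Bernstein polynomials in $\pi$ are linearly independent, so each inner sum is free of $\lambda$. The same independence in $\lambda$ shows that $(Q_x*Q_{t-x})(A)$ is free of $x$. ∎

### S2 Proof of Proposition 2

(a) The generating functions $G_x(z)=E(z^{Y_x})$ are polynomials of degree at most $n$. Mergeability gives $G_x=G_0(G_1/G_0)^x$. Write $G_1/G_0=A_1/A_0$ in lowest terms, with real coefficients and $A_0(1)=A_1(1)=1$. Then $G_0=A_0^nA$ and $G_n=A_1^nA$ for some polynomial $A$.

If $A_0$ and $A_1$ are both constant, $Q_x$ ignores $x$. Otherwise the degree bound forces $A=1$ and $A_i(z)=1-a_i+a_iz$. The first two coefficients of $A_i^n$ are non-negative, so $a_i\in[0,1]$. Thus $G_x=A_1^xA_0^{n-x}$.

If $a_0<1$, privacy on the event $\{0\}$ gives $1-a_0\le e(1-a_1)$. So in all cases $E(Y_x)$ is affine with slope at most $1-1/e$. The biases at $x$ and $n-x$ therefore differ by at least $|n-2x|/e$. The average of $|n-2x|$ is at least $n/2$, so $L(Q)\ge n/(4e)\ge n/11$.

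(b) Privacy gives $E(e^{-tW_1})=E(e^{-tY_1})/E(e^{-tY_0})\ge e^{-\epsilon}$ for all $t>0$. Hence $P(W_1=0)\ge e^{-\epsilon}$. By the Cauchy–Schwarz inequality, $1\le E(W_1^2)(1-e^{-\epsilon})$, and so $\mathrm{Var}(W_1)\ge1/(e^\epsilon-1)$. ∎

### S3 Proof of Theorem 1

Put $\kappa(z)=(1-z)/(1+z)$. Mehler's formula (Olver et al., 2010, equation 18.18.28), with equal arguments, states that
$$\sum_{j\ge0}\phi_j(s)z^j=(1-z^2)^{-1/2}e^{-s\kappa(z)},\qquad|z|<1.$$
Let $h_j=\phi_j+\phi_{j-1}\ge0$. Multiplying by $1+z$ gives
$$\sum_{j\ge0}h_j(s)z^j=\kappa(z)^{-1/2}e^{-s\kappa(z)}.\tag{1}$$

*Mergeability.* Since $\kappa(r)=\tau$, the probabilities in Step 2 sum to one. For the count $x$,
$$E(z^J)=\Big\{\frac{\tau}{\kappa(rz)}\Big\}^{1/2}\exp[-\gamma x\{\kappa(rz)-\tau\}].\tag{2}$$
The exponent is linear in $x$, which proves mergeability on all counts.

*Privacy.* Differentiating (1) in $s$ multiplies it by $-\kappa(z)$. Hence
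$$\sum_jh_j'(s)z^j=-(1-z)\sum_j\phi_j(s)z^j.$$
Thus $h_j'=\phi_{j-1}-\phi_j$, and so $|h_j'|\le h_j$. Changing $x$ by one changes $s$ by $\gamma$. By Gronwall's inequality, it changes $e^{\tau s}h_j(s)$ by a factor of at most $e^{(1+\tau)\gamma}$. Finally, $(1+\tau)\gamma=2/\{d(1-\tau)\}\le\epsilon$.

*Moments.* Let $u(w)=\kappa(re^{-w})$. Then $u(0)=\tau$, $u'=(1-u^2)/2$ and $u''=-uu'$. By (2),
$$\log E(e^{-wJ})=-\tfrac12\log(u/\tau)-\gamma x(u-\tau).$$
Differentiating at $w=0$ gives
$$E(J)=\frac{1-\tau^2}{4\tau}+\frac{\gamma x(1-\tau^2)}2,\qquad\mathrm{Var}(J)=\frac{1-\tau^4}{8\tau^2}+\frac{\gamma x\tau(1-\tau^2)}2.$$
The stated formulas follow from $Y_x=dJ$ and $\gamma(1-\tau^2)=2/d$.

For $\epsilon\le1$ we have $d\le5/\epsilon$. With the stated $\tau$ and $x\le n$,
$$E(Y_x-x)^2\le d\tau n+\frac{3d^2}{16\tau^2}\le\Big(\frac52+\frac{75}4\Big)n^{2/3}\epsilon^{-4/3}.\qquad∎$$

### S4 A Boundary Inequality

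Let $\mathbb H=\{w:\mathrm{Re}\,w>0\}$. We use two standard facts (Garnett, 2007, Chapters I and II).

**(F1)** Suppose $F$ is analytic on $\mathbb H$, has non-negative real part, and is real on $(0,\infty)$. Then
$$F(w)=aw+\int_{\mathbb R}\frac{w}{w^2+\theta^2}\,\nu(d\theta),$$
where $a\ge0$ and $\nu$ is a symmetric positive measure with $\int(1+\theta^2)^{-1}d\nu<\infty$. On an open interval where $F$ extends continuously to the points $i\theta$, the measure $\nu$ has density $\mathrm{Re}\,F(i\theta)/\pi$.

**(F2)** Suppose $f\not\equiv0$ is analytic on $\mathbb H$ with $|f|\le1$, and $\Pi$ is a Blaschke product formed from some of its zeros. Then $|f/\Pi|\le1$. Across an open boundary interval containing no limit point of those zeros, $\Pi$ continues analytically, with $\Pi(-\bar w)=1/\overline{\Pi(w)}$.

The next lemma shows that a bounded analytic function which is close to $e^{-w}$ on a short boundary segment must decay along the real axis.

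**Lemma 1.** *Let $0<R\le1$, $T\ge R$ and $0\le\eta\le1$. Let $S$ be analytic on $\mathbb H$, real on $(0,\infty)$, and bounded in modulus by one. Suppose it extends continuously to $I=\{iy:|y|\le R\}$, with $S(iy)=e^{-iy+\Delta(y)}$ and $|\Delta(y)|\le\eta$. Then, for a universal constant $C$,*
$$\frac1T\cdot\frac{1-S(T)}{1+S(T)}\ge\frac12-\frac{T^2}{24}-CT^2\Big(\frac{\eta}{R^3}+R^2\Big).$$

*Proof.* By the maximum principle, $S\ne-1$ on $\mathbb H$. So (F1) applies to $F=(1-S)/(1+S)$. On $I$ we have $F(iy)=\tanh\{(iy-\Delta(y))/2\}$. Since $|\tanh'|\le1/\cos^2 1<4$ on the closed unit disc,
$$|F(iy)-i\tan(y/2)|\le2\eta.\tag{3}$$
In particular, $\nu$ has density at most $2\eta/\pi$ on $(-R,R)$. Write $F(w)=F_1(w)+wg(w^2)$, where
$$F_1(w)=\int_{|\theta|<R}\frac{\nu(d\theta)}{w-i\theta},\qquad g(s)=a+\int_{|\theta|\ge R}\frac{\nu(d\theta)}{s+\theta^2}.$$
By the symmetry of $\nu$, $F_1(T)\ge0$. The function $g$ is analytic off $(-\infty,-R^2]$ and convex on $(-R^2,\infty)$. Consequently $F_1$ extends continuously to the points $iy$ with $|y|<R$.

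The function $F_1$ is the Laplace transform of $u\mapsto\int_{|\theta|<R}e^{i\theta u}\nu(d\theta)$. Applying Plancherel's theorem twice gives, for every $t>0$,
$$\int_{\mathbb R}|F_1(t+iy)|^2dy\le4\pi^2\cdot2R\,(2\eta/\pi)^2=32R\eta^2.$$
By Fatou's lemma, the same bound holds for $\int_{-R}^R|F_1(iy)|^2dy$. So there are $y_1\in(R/4,R/2)$ and $y_2\in(3R/4,R)$ with $|F_1(iy_j)|\le12\eta$. Together with (3), this yields
$$g(-y_j^2)=\frac{\tan(y_j/2)}{y_j}+O\Big(\frac\eta R\Big)=\frac12+\frac{y_j^2}{24}+O\Big(R^4+\frac\eta R\Big).$$

The convex function $\tilde g(s)=g(s)-1/2+s/24$ is therefore $O(R^4+\eta/R)$ at the points $-y_2^2<-y_1^2$. These are at least $5R^2/16$ apart, and $T^2+y_1^2\le2T^2$. To the right of these points, $\tilde g$ lies above the line through its two values. Hence
$$\tilde g(T^2)\ge-C(T^2/R^2)(R^4+\eta/R).$$
The result follows from $F(T)\ge Tg(T^2)$. ∎

### S5 Proof of Theorem 2

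Fix $c_0\in(0,1/40]$ with $4Cc_0^2\le1/48$, where $C$ is the constant in Lemma 1. Put
$$M=\sigma+\beta,\qquad R=c_0/\sigma,\qquad\rho=c_0/M,\qquad T=2\epsilon.$$
Then $\rho\le R\le\min(1,T)$ and $TM\ge2$. Let $f_x(w)=E(e^{-wY_x})$. By non-negativity, $f_x$ is analytic on $\mathbb H$, continuous on its closure, and bounded by one. Mergeability gives $f_x=f_0B^x$, where $B=f_1/f_0$ is meromorphic on $\mathbb H$ and positive on $(0,\infty)$.

*Step 1: Consequences of accuracy.* For $x\in\{0,n\}$ and $|y|\le2R$,
$$|f_x(iy)e^{iy(x+\beta)}-1|\le2R\sigma+2(0.05)\le3/20.$$
Taking principal logarithms,
$$f_x(iy)=\exp\{-iy(x+\beta)+\ell_x(y)\},\tag{4}$$
where $\ell_x$ is continuous, $\ell_x(0)=0$ and $|\ell_x|\le1/5$. For $0\le t\le\rho$,
$$|f_0(t+iy)-f_0(iy)|\le E(1-e^{-tY_0})\le\rho M+0.05\le3/40.$$
So $|f_0|\ge1/2$ on the rectangle $\Omega=\{0\le\mathrm{Re}\,w\le\rho,\ |\mathrm{Im}\,w|<2R\}$, and $B$ is continuous there.

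*Step 2: Removing the poles of $B$.* Let $\Pi$ be the Blaschke product of the common zeros of $f_0$ and $f_n$ in $\mathbb H$, each taken with the smaller of its two multiplicities. These zeros avoid $\Omega$ and the real axis, and they occur in conjugate pairs. We may thus normalize $\Pi(0)=1$, and then $\Pi>0$ on $[0,\infty)$.

By (F2), $f_0/\Pi$ and $f_n/\Pi$ are bounded by one. They have no common zero and their ratio is $B^n$, so each of their zeros has multiplicity divisible by $n$. Hence $f_0/\Pi=V^n$ for an analytic function $V$ on $\mathbb H$ that is positive on $(0,\infty)$. Put $S=BV$. Then $S^n=f_n/\Pi$. So $S$ is analytic, bounded by one, and positive on $(0,\infty)$.

The function $f_0/\Pi$ is continuous and zero-free on the convex set $\Omega$. Therefore $V$ and $S$ extend continuously to $I$, with $S(0)=1$.

*Step 3: Boundary values of $S$.* On $\Omega$ we have $1/2\le|f_0|\le|\Pi|\le1$. By reflection, $|\Pi|\le2$ on the open disc of radius $\rho$ about any point of $I$. Cauchy's estimate gives $|\Pi'|\le2/\rho$ on $I$. Thus $\Pi(iy)=e^{i\vartheta(y)}$ on $I$, where $\vartheta$ is continuous, $\vartheta(0)=0$ and $|\vartheta|\le2R/\rho=2M/\sigma$.

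Substitute this and (4) into $S^n=f_n/\Pi$. Continuity and $S(0)=1$ determine the $n$th root, and give $S(iy)=e^{-iy+\Delta(y)}$ with
$$n|\Delta(y)|\le\beta R+\frac15+\frac{2M}\sigma\le\frac{3M}\sigma.$$

*Step 4: Proof of (a).* Suppose that both $\epsilon^2\sigma^2M<cn$ and $\delta e^{2\epsilon M}<c\epsilon$, where $c\le1/4$. Since $\epsilon\sigma\ge1$, we have $M/n<c$. So Lemma 1 applies with $\eta=3M/(n\sigma)\le1$, and gives
$$\frac1T\cdot\frac{1-S(T)}{1+S(T)}\ge\frac13-\frac{12Cc}{c_0^3}-\frac1{48}.\tag{5}$$

On the other hand, accuracy gives $f_0(T)\ge e^{-TM}/2$. Privacy, applied to the $[0,1]$-valued function $y\mapsto e^{-Ty}$, gives $f_0(T)\le e^\epsilon f_1(T)+\delta$. Therefore
$$B(T)\ge e^{-\epsilon}(1-2\delta e^{2\epsilon M})\ge e^{-\epsilon}(1-2c\epsilon)\ge e^{-\epsilon-4c\epsilon}.$$
Also, $V(T)\ge f_0(T)^{1/n}\ge e^{-2TM/n}\ge e^{-4c\epsilon}$. Hence $S(T)\ge e^{-\epsilon(1+8c)}$. Using $\tanh t\le t$ for $t\ge0$, we obtain
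$$\frac1T\cdot\frac{1-S(T)}{1+S(T)}\le\frac14+2c.$$
This contradicts (5) when $c$ is a sufficiently small universal constant.

*Step 5: Proof of (b).* Now $|f_0||B|^x\le1$ for every $x\ge0$. Thus $|B|\le1$ wherever $f_0\ne0$, and the singularities of $B$ are removable. By (4), continuity and $B^n=f_n/f_0$,
$$B(iy)=\exp[-iy+\{\ell_n(y)-\ell_0(y)\}/n].$$
So Lemma 1 applies to $S=B$ with $\eta=1/n$. If $\epsilon^2\sigma^3<cn$, it again yields (5). But privacy gives $B(T)\ge e^{-\epsilon}$, so the left side of (5) is at most $1/4$. This is the same contradiction. ∎

### S6 Proof of Theorem 3

*Upper bound.* All three bounds below hold at every $x$. Releasing zero has error at most $n$, and $n\le n^{1/3}\epsilon^{-2/3}$ when $n\epsilon<1$. When $n\epsilon\ge1$, Theorem 1 gives the second term.

For $\delta>0$, we use the familiar shifted and truncated Laplace noise. Release $x+\xi$, where $P(\xi=j)\propto e^{-\epsilon|j-m|}$ on $\{0,\dots,2m\}$ and
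$$m=\big\lfloor\epsilon^{-1}\log\{1+(e^\epsilon-1)/\delta\}\big\rfloor.$$
This mechanism is non-negative and mergeable. It is $(\epsilon,\delta)$-DP because
$$P(\xi=0)=P(\xi=2m)\le\Big(\sum_{j=0}^me^{\epsilon j}\Big)^{-1}\le\delta.$$
Its error is $E(\xi)=m\le2\epsilon^{-1}\log(1+\epsilon/\delta)$.

*Lower bound.* It suffices to treat $L=L(Q)<\infty$. Privacy gives
$$P(Y_x\ge x+\tfrac12)+P(Y_{x+1}<x+\tfrac12)\ge(1-\delta)/e\ge1/(2e).$$
So the errors at adjacent counts sum to at least $1/(4e)$, and $L\ge1/(16e)$.

By mergeability, the bias $\mu(x)=E(Y_x)-x$ is affine in $x$. Every affine function satisfies
$$\mu(0)=\frac1{n+1}\sum_{x=0}^n\frac{4n+2-6x}{n+2}\,\mu(x),$$
and these weights have modulus at most 4. Hence $E(Y_0)\le4L$. There is also an integer $n'\in[n/2,n]$ with $E|Y_{n'}-n'|\le2L$.

Take $\sigma=80L\ge1$ and $\epsilon'=\max(\epsilon,1/\sigma)\le1$. By Markov's inequality, Theorem 2(a) applies on $\{0,\dots,n'\}$ with privacy level $\epsilon'$ and $\beta=0$. So either $\epsilon'^2\sigma^3\ge cn/2$ or $\delta e^{2\epsilon'\sigma}\ge c\epsilon'$.

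If $\epsilon'=1/\sigma$, this means that $\sigma\ge cn/2$ or
$$\sigma\ge ce^{-2}/\delta\ge ce^{-2}\epsilon^{-1}\log(1+\epsilon/\delta).$$
If $\epsilon'=\epsilon$, it means that $\sigma\ge(cn/2)^{1/3}\epsilon^{-2/3}$ or
$$\log(1+\epsilon/\delta)\le2\epsilon\sigma+\log(1+1/c)\le\{2+\log(1+1/c)\}\epsilon\sigma.$$
In each case $L=\sigma/80$ is at least a universal multiple of the stated minimum. ∎

### S7 Proof of Theorem 4

(a) Under $H_0$, the true merged table $(N_1,\dots,N_G)$ is $\mathrm{Multinomial}(n,p_1,\dots,p_G)$. Given all the true counts, the $Z_g$ are independent with laws $Q_{N_g}*Q_0^{*(m_g-1)}$. This determines the law of $T^*$. The observed statistic and independent simulated copies are then exchangeable, so the usual rank p-value is valid. The conditional mean of $Z_g$ is $N_g+m_gb$ and its conditional variance is $d\tau N_g+m_gv$. These give the mean and covariance of $U$.

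(b) Under any cell probabilities,
$$n^{-1}E(Z_g-m_gb-N_g)^2\le d\tau+m_gv/n=O\{(n\epsilon_n^4)^{-1/3}\}\to0.$$
Under the stated hypotheses, $(N_g-np_g)/\sqrt n=O_P(1)$. So the two statistics differ by $o_P(1)$.

(c) Along a subsequence, $\epsilon_n\le An^{-1/4}$ for some constant $A$. Suppose such mechanisms exist, and fix $a>0$. For large $n$ in the subsequence, Theorem 2(a) applies with $\epsilon=An^{-1/4}$, $\sigma=a\sqrt n$ and $\beta=\delta=0$. It gives $a^3\ge c/A^2$, which is false for small $a$. ∎
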